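# An EPTAS for Uniform Processors in Polynomial Space, with a Conditional Lower Bound on the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization for $n$ jobs on $m\le n$ processors with arbitrary speeds. We give a deterministic $(1+\epsilon)$-approximation algorithm that performs $2^{O(1/\epsilon\log(1/\epsilon))}+O(n)$ arithmetic operations and stores only $poly(1/\epsilon)+O(n)$ numbers. Jansen reached this running time in 2026 with a dynamic program that needs space exponential in $1/\epsilon$. We also prove that the exponent is optimal up to a factor $2^{O(\log^*(1/\epsilon))}$, unless Subset Sum with $N$ items can be solved in randomized time $2^{o(N)}$. Under this assumption, no approximation scheme for uniform processors runs in time $2^{O(1/\epsilon)}$ times a polynomial in the input length.

**Key words.** approximation schemes, scheduling, integer linear programming, polynomial space, lower bounds

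**AMS subject classifications.** 90B35, 90C10, 68W25, 68Q17

## 1. Introduction

An instance $I$ of $Q||C_{max}$ consists of $n$ jobs with rational processing times $p_j>0$ and $m$ processors with rational speeds $s_i>0$. A schedule assigns each job to one processor. A processor finishes at the time given by its total load divided by its speed, and the length of the schedule is the latest finishing time. We write $OPT$ for the minimum length and $|I|$ for the encoding length. Since the $n$ fastest processors suffice, we assume $m\le n$.

Logarithms are binary, and $\log^*$ is the iterated logarithm. We charge unit cost for arithmetic, comparisons, array accesses, and taking the integer part of a number or of its logarithm.

**Results.** Hochbaum and Shmoys [12] found a polynomial time approximation scheme for this problem. Jansen [13] gave the first efficient one (EPTAS), with running time $2^{O(1/\epsilon^2\log^3(1/\epsilon))}+poly(n)$. The exponent was then reduced as follows.

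| Work | Exponent |
|---|---|
| Jansen, Klein, and Verschae [15] | $O(1/\epsilon\,\log^4(1/\epsilon))$ |
| Berndt, Brinkop, Jansen, Mnich, and Stamm [3] | $O(1/\epsilon\,\log^3(1/\epsilon)\log\log(1/\epsilon))$ |
| Jansen, Schumacher, and Solis-Oba (see [14]) | $O(1/\epsilon\,\log^2(1/\epsilon))$ |
| Jansen [14] | $O(1/\epsilon\,\log(1/\epsilon))$ |

The schemes in [13, 15, 3] enumerate supports and solve mixed integer programs with few integral variables. The two fastest schemes are dynamic programs with tables of size exponential in $1/\epsilon$. Rohwedder and Węgrzycki [19] showed how to avoid such tables for integer programs with few constraints, but with additional logarithmic factors in the exponent. Our main result attains the best known running time in polynomial space.

**Theorem 1.1.** *There is a deterministic algorithm which, given an instance $I$ of $Q||C_{max}$ with $m\le n$ and a number $0<\epsilon\le1/2$, computes a schedule of length at most $(1+\epsilon)OPT$ using*

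$$2^{O(1/\epsilon\log(1/\epsilon))}+O(n)\ \text{ operations}\qquad\text{and}\qquad poly(1/\epsilon)+O(n)\ \text{ memory cells}.$$

*Measured in bits, the time is $2^{O(1/\epsilon\log(1/\epsilon))}+poly(|I|)$ and the space is $poly(|I|,1/\epsilon)$.*

Theorem 1.1 improves the space of [14], but not its running time. Our second result shows that a substantially smaller exponent would give a subexponential algorithm for Subset Sum.

**Theorem 1.2.** *There is a constant $C$ with the following property. Suppose that $Q||C_{max}$ has an approximation scheme with running time*

$$2^{O\left(1/\epsilon\,\log(1/\epsilon)\,/\,C^{\log^*(1/\epsilon)}\right)}\,poly(|I|).$$

*Then Subset Sum with $N$ items can be solved by a randomized algorithm in time $2^{O(N/\log^*N)}$ times a polynomial in the input length.*

The theorem applies, for example, to the exponents $O(1/\epsilon)$ and $O(1/\epsilon\,\log(1/\epsilon)/\log\log(1/\epsilon))$. The closest earlier lower bound is due to Chen, Jansen, and Zhang [7]. It conditionally excludes exponents $(1/\epsilon)^{1-\gamma}$ for fixed $\gamma>0$, already for identical processors. As noted in [14], it leaves a running time of $2^{O(1/\epsilon)}$ possible. Our reduction needs different speeds and says nothing about identical processors.

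We do not use the exponential time hypothesis, because subexponential algorithms for 3-SAT were announced in 2026 (see [17]). We know of no $2^{o(N)}$ algorithm for Subset Sum. Theorem 1.2 is an implication and holds whether or not one exists.

**Methods.** We use dual approximation [12] and the rounding of Berndt, Deppert, Jansen, and Rohwedder [4]. Our integer linear program (ILP) is essentially the merge formulation of [14], restricted so that each column involves only comparable sizes. As in [13], leftovers from rounding go to the large bins.

The new step is to reduce a solution modulo a suitable integer. After one guess, the problem separates into a small ILP and an independent linear program (LP). We solve the small ILP without a table. Its support is found by combining the exchange argument of Eisenbrand and Shmonin [8], in the $\ell_1$ form of [3], with divide and conquer in the style of Gurevich and Shelah [11]. Feasibility is then decided by Brion's theorem [5]. Gribanov, Shumilov, Malyshev, and Zolotykh [9] applied this theorem to sparse ILPs, using dynamic programming over a finite group. We sum over the characters of that group instead, as in the formulas of Brion and Vergne [6].

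For Theorem 1.2 we encode Subset Sum by a short system of three-term inequalities. The encoding uses a folding recurrence like that of Ben-Tal and Nemirovski [2], and recursive Chinese remaindering, which is known from multiplication in finite fields [18]. We then place about $1/\epsilon$ inequalities on each of about $\log(1/\epsilon)$ speed levels. Occurrences of a variable are linked in a cycle, as in [20].

**Organization of the paper.** Section 2 rounds the input. Section 3 contains the ILP and the tools for solving small ILPs in polynomial space. Section 4 treats an arbitrary range of speeds and completes the proof of Theorem 1.1. Section 5 proves Theorem 1.2.

## 2. Modifying the input

Let $D=\lceil100/\epsilon\rceil\ge200$ and $\delta=1/D$. We use the grid

$$\mathcal G=\{a2^k : a\in\{D,\dots,2D-1\},\ k\in\mathbb Z\},$$

and call $k$ the *level* and $a$ the *mantissa* of $a2^k$. Let $\langle x\rangle$ be the smallest grid point that is at least $x$. Three facts are immediate:

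- We have $x\le\langle x\rangle\le(1+\delta)x$.
- An interval $[x,\rho x]$ contains at most $D(\log\rho+2)$ grid points.
- Two grid points of the same level whose mantissas have the same parity add up to a grid point.

Scale the instance so that the largest processing time and the largest speed both equal $1$. Then $1\le OPT\le n$. Set aside the jobs with $p_j<\delta/n$ and delete the processors with $s_i<\delta/n$. Round the remaining numbers to $\bar p_j=\langle p_j\rangle$ and $\bar s_i=\langle s_i\rangle$. There are $O(D\log(nD))$ rounded values, and we count how often each occurs.

For a target $T\in\mathcal G\cap[1,4n]$, processor $i$ becomes a bin of capacity $c_i=\langle(1+6\delta)T\bar s_i\rangle$. Let bin $1$ be a largest bin. All job sizes and capacities lie in $G=\mathcal G\cap[\delta/n,c_1]$. Let $n_g$ and $m_g$ be the numbers of jobs and bins of size $g\in G$.

**Lemma 2.1.** *Theorem 1.1 holds if there is a test for $T$ with the following properties.*

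1. *Given the counts, it runs in time $2^{O(D\log D)}poly(\log n)$ and uses $poly(D,\log n)$ bits.*
2. *It accepts whenever the rounded instance has a schedule of length at most $T$.*
3. *If it accepts, a packing with load at most $(1+3\delta)c_i$ in every bin $i$ can be built with $O(n)+poly(D,\log n)$ operations and cells.*

*Proof.* The deleted processors have total speed at most $\delta$, so their jobs can be moved to a fastest processor at the cost of a factor $1+\delta$. Hence the rounded optimum is at most $(1+\delta)^2OPT$.

Try the $O(D\log(4n))$ targets in increasing order and stop at the first acceptance. Then $T\le(1+\delta)^3OPT$. Build the packing and add the jobs that were set aside, of total size at most $\delta$, to a fastest processor. With the original speeds the length is at most

$$\big((1+\delta)^5(1+3\delta)(1+6\delta)+\delta\big)OPT\le(1+16\delta)OPT\le(1+\epsilon)OPT.$$

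The resource bounds follow from $ab\le a^2+b^2$ and $poly(\log n)=O(n)$. Only the initial scaling and rounding involve the original numbers, which gives the bounds in bits. ∎

## 3. An ILP with short columns

### 3.1. The ILP formulation

A *split* is a triple $(c;a,b)$ with *head* $c\in G$ and *parts* $a,b\in G\cup\{0\}$, such that $a+b\le c$ and each nonzero part lies in $[\delta c,c)$. It divides a space of size $c$ into spaces of sizes $a$ and $b$. Its column is $e_c-e_a-e_b\in\mathbb Z^G$, where $e_0=0$.

Let $A$ be the matrix of all these columns. Each column is nonzero and has $\ell_1$-norm at most $3$. Put $\beta_g=m_g-n_g$. Our ILP is

$$Ax=\beta,\qquad x\ge0\ \text{ integral}.\tag{3.1}$$

**Lemma 3.1.** *If the rounded instance has a schedule of length at most $T$, then (3.1) is feasible.*

*Proof.* We split each bin into spaces that are exactly the sizes of its jobs. The columns used then add up to $\beta$. An empty bin uses $(c;0,0)$. A space can be shrunk to any smaller size in $G$ by splits $(c;c^-,0)$, where $c^-$ is the predecessor of $c$.

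Consider a nonempty bin. As long as two of its items have the same level and the same parity of the mantissa, replace them by their sum. Each replacement can be undone by a split. We are left with items $q_1\le\dots\le q_k$, at most two on each level. Put $S_i=q_1+\dots+q_i$ and $z_i=\langle(1+6\delta)S_i\rangle$. Summing over the levels gives

$$S_{i-1}\le q_i+2\sum_{j\ge1}2^{1-j}q_i=5q_i.$$

We show by induction that a space of size $z_i$ can be split into $q_1,\dots,q_i$. For $i=1$ we shrink it. For $i>1$ let $b=\max\{z_{i-1},\langle\delta z_i\rangle\}$. Since $5(1+6\delta)\le6$, we have

$$q_i+z_{i-1}\le q_i+(1+6\delta)S_{i-1}+5\delta(1+6\delta)q_i\le z_i.$$

Also $q_i+\langle\delta z_i\rangle\le z_i/(1+6\delta)+2\delta z_i\le z_i$, and $q_i\ge z_i/12\ge\delta z_i$. Thus $(z_i;q_i,b)$ is a split. Shrink $b$ to $z_{i-1}$ and apply the induction hypothesis.

Finally, $z_k$ is at most the capacity of the bin. All sizes used lie between the smallest job and this capacity, so they belong to $G$. ∎

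**Lemma 3.2.** *Let $x,u\ge0$ be integral with $Ax\le\beta+u$. Then the jobs can be packed into the bins together with $u_g$ extra bins of each size $g$. The packing can be built with $O(n)+poly(|G|)$ operations and cells.*

*Proof.* A *bundle of size $g$* is a nonempty set of jobs of total size at most $g$, labeled with $g$. Initially each job is a bundle. Process the splits in increasing order of their heads. Each of the $x_t$ copies of $t=(c;a,b)$ takes one bundle of size $a$ and one of size $b$, as far as they are available. If it obtains any, their union becomes a bundle of size $c$.

All bundles of size $g$ are created before any is requested. So if some are left at the end, all requests for size $g$ were served. Their number is then at most $n_g+(Ax)_g\le m_g+u_g$, and each gets its own bin.

Two bundles are united at most $n-1$ times. Every other step only relabels a bundle. Store the bundles of each size as a list of array segments and relabel whole segments at once. Each split cuts at most two segments and creates at most one, which gives the stated bounds. ∎

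### 3.2. How to solve a small ILP in polynomial space?

We first list the supports that need to be considered.

**Lemma 3.3.** *Let $A'\in\mathbb Z^{d\times N}$ have nonzero columns of $\ell_1$-norm at most $3$. In time $2^{O(d)}poly(N)$ and space $poly(d,N)$ one can enumerate a family $\mathcal F$ of $2^{O(d)}$ sets of at most $12d$ columns with the following property. For every integral $x\ge0$ there is an integral $x'\ge0$ with $A'x'=A'x$ whose support belongs to $\mathcal F$.*

*Proof.* Stack the positive and negative parts of $A'$ to obtain a nonnegative matrix $\hat A$ with $2d$ rows and the same column norms. Let $\mu(w)$ be the lexicographically smallest nonnegative integral solution of $\hat Ax=w$, if there is one.

Put $x'=\mu(\hat Ax)$, so that $A'x'=A'x$. Every integral $y$ with $0\le y\le x'$ satisfies $y=\mu(\hat Ay)$, since otherwise replacing $y$ inside $x'$ would give a smaller solution.

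Let $S$ be the support of $x'$ and let $s=|S|$. By the preceding remark, the subsets of $S$ have distinct column sums. Therefore

$$2^s\le\binom{3s+2d}{2d}\le\Big(e\big(1+\tfrac{3s}{2d}\big)\Big)^{2d},$$

which forces $s\le12d$. By the same remark, $S$ is the support of $\mu(w)$ for $w=\hat A\mathbf 1_S$, and $\|w\|_1\le36d$. So let $\mathcal F$ consist of the supports of size at most $12d$ of the vectors $\mu(w)$ with $\|w\|_1\le36d$. There are $\binom{38d}{2d}=2^{O(d)}$ such $w$.

It remains to compute $\mu(w)$. If $\|w\|_1\le9$, try all multisets of at most nine columns. Otherwise, every solution can be divided into two parts whose column sums have norm at most $\frac23\|w\|_1$. Hence $\mu(w)$ is the lexicographic minimum of $\mu(w')+\mu(w-w')$ over all such divisions $0\le w'\le w$ for which both terms exist. There are at most $\prod_i(w_i+1)\le2^{\|w\|_1}$ choices of $w'$. Evaluated depth first, the recursion takes time $2^{O(\|w\|_1)}poly(d,N)$ and polynomial space. ∎

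We use Brion's theorem in the following form [5], [1, Chapter VIII]. Let $P\subset\mathbb R^N$ be a rational polytope. For a vertex $v$, let $K_v$ be the cone defined by the inequalities that are tight at $v$. The series $\sum_{x\in K_v\cap\mathbb Z^N}e^{c^Tx}$ converges on an open set and extends to a meromorphic function $\sigma_v(c)$. Then

$$\sum_{x\in P\cap\mathbb Z^N}e^{c^Tx}=\sum_v\sigma_v(c).\tag{3.2}$$

**Lemma 3.4.** *Let $Cx\le h$ be an integral system with $M$ inequalities and $N$ variables, which includes bounds $0\le x_j\le\Lambda$. Suppose that all columns of $C$ have $\ell_1$-norm at most $8$. Then one can find an integral solution, or show that none exists, in time $2^{O(M)}poly(\log(2+\|h\|_\infty))$ and space $poly(M,\log(2+\|h\|_\infty))$.*

*Proof.* By binary search on the bounds, it suffices to decide feasibility. We have $N\le M$, and all minors of $C$ are at most $H=8^N$ in absolute value. Put $R=2H+1$. Every nonzero $\lambda\in\mathbb Z^k$ with $\|\lambda\|_\infty\le H$ satisfies

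$$\tfrac12R^{-k}\le\Big|\sum_{i=1}^k\lambda_iR^{-i}\Big|\le\tfrac12.\tag{3.3}$$

Let $\xi_i=R^{-i}$ and $P=\{x:Cx\le h+\xi\}$. This perturbation does not change the integral points.

At every point of $P$ the tight rows are linearly independent. Otherwise Cramer's rule would give a nonzero integral $\lambda$, supported on tight rows, with $\|\lambda\|_\infty\le H$ and $\lambda^TC=0$. Then $\lambda^T\xi=-\lambda^Th$ would be an integer, contrary to (3.3). Hence each vertex corresponds to exactly one set $B$ of $N$ rows. We enumerate the vertices by testing all such sets.

Fix a vertex $v$ with row set $B$, and put $\gamma=C_B^{-T}c$. The map $x\mapsto z=h_B-C_Bx$ is a bijection from the integral points of $K_v$ to the vectors $z\in\mathbb Z_{\ge0}^N$ with $z-h_B\in C_B\mathbb Z^N$. Moreover $c^Tx=\gamma^T(h_B-z)$. Express the congruence by the characters $\chi$ of the group $\mathbb Z^N/C_B\mathbb Z^N$ and sum the geometric series. This gives

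$$\sigma_v(c)=\frac{e^{\gamma^Th_B}}{|\det C_B|}\sum_\chi\chi(-h_B)\prod_{i=1}^N\frac1{1-\chi(e_i)e^{-\gamma_i}}.\tag{3.4}$$

The identity holds for $\gamma>0$ and, by continuation, for every real $\gamma$ without zero entries. The group has at most $H$ characters. They can be listed one at a time from the Smith normal form of $C_B$, which is computable in polynomial time [16].

Choose $c_j=R^{-j}/Z$ with $Z=N\|h\|_\infty+1$. Applying (3.3) to the columns of the adjugate of $C_B$ shows that, for every vertex,

$$\frac{R^{-N}}{2HZ}\le|\gamma_i|\le\frac1{2Z}.$$

Thus $|\gamma^Th_B|\le1/2$, and each denominator in (3.4) has modulus at least $|1-e^{-\gamma_i}|\ge|\gamma_i|/2$. Consequently each of the at most $2^MH$ terms can be computed with absolute error at most $2^{-M}/(4H)$ in polynomial time.

We keep only their running sum and obtain (3.2) within $1/4$. Since $c>0$ and all integral points of $P$ are nonnegative, the exact value is $0$ if there is no integral point and at least $1$ otherwise. ∎

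## 4. General case with many levels

The number of rows of (3.1) grows with $n$, so Lemmas 3.3 and 3.4 cannot be applied to the whole ILP. We now reduce it to $O(D\log D)$ rows.

### 4.1. Separating the ILP from an LP

Let $\theta_1=\delta^3c_1$ and $\theta_2=\delta^7c_1$. A bin or split is *top* if its capacity or head exceeds $\theta_1$. A split is *upper* if its head exceeds $\theta_2$. Let $V$ be the total capacity of the top bins, and put

$$\Lambda=\lceil V/\theta_1\rceil\le2V/\theta_1.$$

Upper splits meet only rows $g>\delta^8c_1$. Let $d\le D(8\log D+2)$ be the number of these rows, and let $s=12d$. Since $D\ge200$, we have $4s\le D^3$. Let $\mathcal F$ be the family of Lemma 3.3 for the columns of the upper splits.

A vector $v\in\mathbb Z^G$ is *admissible* if

$$v_g=0\ \ (g\le\theta_2),\qquad v_g\equiv\beta_g\pmod\Lambda\ \ (g>\theta_2),\qquad\|v\|_1\le3s\Lambda.$$

For $g>\theta_2$ write $v_g=(\beta_g\bmod\Lambda)+\Lambda k_g$. Then $k$ has at most $d$ coordinates and $\|k\|_1\le3s+d$. So there are $2^{O(d)}$ admissible vectors, and they can be enumerated in polynomial space.

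For $S\in\mathcal F$ and admissible $v$ we consider two programs without common variables.

- **ILP$(S,v)$.** Find an integral $r$, supported on $S$, with $0\le r\le\Lambda$ and $(Ar)_g=v_g$ for all $g>\theta_2$.
- **LP$(v)$.** Find $y\ge0$, zero on the top splits, and $u\ge0$, zero on the rows $g>\theta_2$, with $Ay-u=\beta-v$ and $\sum_gu_g\le2s\Lambda$.

**Lemma 4.1.** *If (3.1) is feasible, then ILP$(S,v)$ and LP$(v)$ are both feasible for some $S\in\mathcal F$ and some admissible $v$.*

*Proof.* By Lemma 3.3, there is a solution $x$ of (3.1) whose restriction to the upper splits has support $S\in\mathcal F$.

Let $t$ be a top split with head $c$. Multiply each row $g\ge c$ of (3.1) by $g$ and add these rows. Every column receives a nonnegative coefficient, column $t$ receives the coefficient $c$, and the right-hand side is at most $V$. Hence $x_t\le V/c<\Lambda$.

Put $r_t=x_t\bmod\Lambda$ for upper splits and $r_t=0$ otherwise, and let $y=x-r$. Then $\|r\|_1\le s\Lambda$. The vector $y$ vanishes on the top splits and is divisible by $\Lambda$ on all upper splits.

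Let $v$ agree with $Ar$ on the rows $g>\theta_2$ and vanish elsewhere. Only upper splits meet these rows, so $v_g=\beta_g-(Ay)_g\equiv\beta_g\pmod\Lambda$ there. Also $\|v\|_1\le3\|r\|_1$. Thus $v$ is admissible and $r$ solves ILP$(S,v)$.

Finally, put $u=v-Ar$. Upper splits have only nonpositive entries in the rows $g\le\theta_2$. Therefore $u\ge0$ and $\|u\|_1\le2\|r\|_1\le2s\Lambda$. Since $Ay-u=\beta-v$, the pair $(y,u)$ solves LP$(v)$. ∎

### 4.2. Rounding the LP solution and packing the jobs

**Lemma 4.2.** *Given any solution $r$ of ILP$(S,v)$ and any vertex $(y,u)$ of LP$(v)$, the jobs can be packed with load at most $(1+3\delta)c_i$ in every bin $i$, using $O(n)+poly(D,\log n)$ operations and cells.*

*Proof.* We have $Ar\le v$, with equality in the rows $g>\theta_2$. Hence $A(r+y)\le\beta+u$. Let $u'$ be the sum of $e_a+e_b$ over the splits $(c;a,b)$ in the support of $y$. Rounding $y$ down raises the left-hand side by at most $u'$. By integrality,

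$$A(r+\lfloor y\rfloor)\le\beta+\lfloor u\rfloor+u'.$$

Lemma 3.2 gives a packing with two kinds of extra bins, which we now empty.

At a vertex, the columns of $A$ in the support of $y$ are linearly independent. The splits whose heads lie on one level meet at most $D(\log D+3)$ rows, so the support contains at most that many of them. All heads in the support are at most $\theta_1$. Summing over the levels, the extra bins counted by $u'$ have total size at most

$$3D(\log D+3)\theta_1\le D^2\theta_1=\delta c_1.$$

We put their contents into bin $1$.

The extra bins counted by $\lfloor u\rfloor$ have size at most $\theta_2$ each. Their total size is at most

$$2s\Lambda\theta_2\le4s\delta^4V\le\delta V.$$

Go through the top bins and add the contents of extra bins to bin $i$ until it has received at least $\delta c_i$ or nothing is left. All contents are placed, and bin $i$ receives at most $\delta c_i+\theta_2\le2\delta c_i$ in this step. Only nonempty extra bins have to be handled, and there are at most $n$ of them. ∎

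The test for a target $T$ is as follows.

**given:** the counts $n_g$ and $m_g$ for $g\in G$.

- **(1)** Compute $\theta_1$, $\theta_2$, $V$, and $\Lambda$.
- **(2)** For each $S\in\mathcal F$ and each admissible $v$, one pair at a time:
  - **(2.1)** solve ILP$(S,v)$ by Lemma 3.4;
  - **(2.2)** compute a vertex of LP$(v)$, if there is one;
  - **(2.3)** if both programs are feasible, keep their solutions and accept.
- **(3)** If no pair succeeds, reject.

*Proof of Theorem 1.1.* Written with inequalities, ILP$(S,v)$ has at most $2d+2s=O(D\log D)$ rows. Its columns have $\ell_1$-norm at most $8$, and its right-hand sides are bounded by $poly(n,D)$. The program LP$(v)$ has encoding length $poly(D,\log n)$, and a vertex can be found in time polynomial in this length [10]. There are $2^{O(d)}$ pairs $(S,v)$, and the space is reused for each of them.

This proves property 1 of Lemma 2.1. Lemmas 3.1 and 4.1 give property 2, and Lemma 4.2 gives property 3. ∎

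## 5. How far can the exponent be lowered?

The notation of this section is independent of sections 2–4.

A *system* of length $M$ is a sequence of $M$ inequalities $\pm z\pm z'\pm z''\le b$ in nonnegative integer variables. Each inequality has one, two, or three terms, variables may repeat, and $b$ is an arbitrary integer. The system has *width* at most $k$ if, for every $t$, at most $k$ variables occur both in the first $t$ inequalities and in the remaining ones. A *$U$-solution* is a solution with all values at most $U$.

An equation counts as two inequalities, and long sums are formed with running totals. By doubling and adding, a relation $y=qx$ with a constant $q\ge1$ can be written with length $O(\log(2q))$ and width $O(1)$.

### 5.1. From Subset Sum to systems of small width

**Lemma 5.1.** *For every $W\ge2$ one can construct, in time polynomial in $W$, a system of length $W2^{O(\log^*W)}$ and width $O(\log^*W)$ with distinguished variables $x,y$. Its solutions project onto $\{(x,x^2):0\le x<2^W\}$, and each such pair extends to a $2^{O(W)}$-solution.*

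*Proof.* For $W$ below a sufficiently large constant, use variables $e_a$ for $0\le a<2^W$, with $\sum e_a=1$, $x=\sum ae_a$, and $y=\sum a^2e_a$.

For larger $W$, Chebyshev's estimates show that the product of the primes $p\le2W$ lies between $4^W$ and $16^W$. Impose $x<2^W$ and $y<4^W$. For these primes, one after another, add

$$x=pq_p+r_p,\qquad t_p=r_p^2,\qquad y=pq'_p+t_p.$$

The middle relation is expressed recursively with $W_p=\lceil\log p\rceil$ in place of $W$.

In any solution $y\equiv x^2$ modulo all these primes, so $y=x^2$. Conversely, if $y=x^2$, the choice $r_p=x\bmod p$ gives a solution with values at most $2^{O(W)}$.

We have $\sum_pW_p\le8W$ and $W_p\le\log W+2$. The length therefore satisfies $L(W)\le O(W)+\sum_pL(W_p)$, and the recursion has depth $O(\log^*W)$. Each level of the recursion multiplies $L(W)/W$ by at most a constant and adds a constant to the width. ∎

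**Lemma 5.2.** *Let $a_1,\dots,a_N,t$ be nonnegative integers below $2^{4N}$. In polynomial time one can construct a number $U=2^{O(N/\log^*N)}$ and a system of width $O(\log^*N)$ whose length lies between $N$ and $N2^{O(\log^*N)}$. The system has a $U$-solution if and only if some subset of the $a_i$ sums to $t$.*

*Proof.* Let $R=\log^*N$, $\nu=\lceil N/R\rceil$, and $Z=2^{4\nu}$. Write the numbers in base $Z$, with digits $a_{i,\rho}$ and $t_\rho$ for $0\le\rho<R$. After adding zero items, divide the items into $R$ groups of $\nu$ items each.

Consider one group and number its items $1,\dots,\nu$. Introduce the equations

$$u_0=Z,\qquad\alpha_i+\alpha'_i=u_{i-1},\qquad u_i-\alpha_i+\alpha'_i=2^iZ\qquad(1\le i\le\nu).$$

By induction they imply $Z\le u_i\le(2^{i+1}-1)Z$. They also give $(u_i-2^iZ)^2=u_{i-1}^2-4\alpha_i\alpha'_i$. Adding these identities yields

$$2Z\sum_{i=1}^\nu2^iu_i-u_\nu^2-Z^2\Big(\sum_{i=1}^\nu4^i-1\Big)=4\sum_{i=1}^\nu\alpha_i\alpha'_i.\tag{5.1}$$

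We require the left-hand side of (5.1) to be zero. This takes a single application of Lemma 5.1, with $W=5\nu+1$, and it forces $\alpha_i\alpha'_i=0$ for all $i$. Next add

$$y_{i,\rho}\le a_{i,\rho},\qquad y_{i,\rho}\le\alpha_i,\qquad a_{i,\rho}-y_{i,\rho}\le\alpha'_i\qquad(0\le\rho<R).$$

If $\alpha_i=0$, then $y_{i,\rho}=0$ for all $\rho$. If $\alpha'_i=0$, then $y_{i,\rho}=a_{i,\rho}$ for all $\rho$, and we call item $i$ chosen. Every subset can be chosen, because the nonzero one of $\alpha_i,\alpha'_i$ equals $u_{i-1}\ge Z>a_{i,\rho}$.

After all groups, introduce carries with $c_0=c_R=0$ and require

$$\sum_iy_{i,\rho}+c_\rho=t_\rho+Zc_{\rho+1}\qquad(0\le\rho<R),$$

where the sum runs over all items. These equations are solvable exactly when the chosen items sum to $t$, and then the carries are at most $N$. All values needed are $2^{O(\nu)}$.

Write the groups one after another, and within a group treat the items in the order $i=\nu,\dots,1$. Compute $\sum2^iu_i$ by Horner's rule. Between two items we keep only $u_\nu$, the current $u_i$, the Horner sum, and the $R$ running totals of the $y_{i,\rho}$. Together with Lemma 5.1, this gives width $O(\log^*N)$ and length $O(NR)+R\nu2^{O(\log^*N)}$. ∎

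### 5.2. From systems to jobs and bins

The next lemma is the source of the factor $\log(1/\epsilon)$.

**Lemma 5.3.** *Given a system of length $M$ and width $k\ge1$ and an integer $U\ge1$, one can construct an instance of $Q||C_{max}$ and a number $\epsilon$, in time polynomial in $U$, $2^k$, and the size of the system, such that*

$$1/\epsilon\ge\sqrt M,\qquad 1/\epsilon\,\log(1/\epsilon)\le2^{O(k)}M.$$

*If the system has a $U$-solution, then $OPT\le1$. Otherwise $OPT>1+\epsilon$.*

*Proof.* We construct bins, and let each bin be a processor whose speed equals its capacity.

*Preparation.* After each inequality, copy the at most $k$ variables that are still needed into fresh variables. The length grows by a factor of at most $2k+1$. Afterwards any two occurrences of a variable lie at most $w=4k+1$ inequalities apart. Put

$$d=9w+8,\qquad h=2d+1,\qquad\Gamma=4^h,\qquad B=100h\Gamma.$$

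Add trivial inequalities in fresh variables until the length $L$ is at least $B^2$. Then $L\le2^{O(k)}M$. Define

$$K=\Big\lfloor\frac{\log L}{2\log B}\Big\rfloor,\quad J=\Big\lceil\frac LK\Big\rceil,\quad\eta=\frac1{B^2J},\quad\theta=\frac\eta{B^2},\quad\epsilon=\frac\theta{B^2}.$$

We have $B^K\le\sqrt L\le J\le8L\log B/\log L$ and $\log(1/\epsilon)\le4\log L$. This proves both bounds on $\epsilon$.

Using the literals $z$ and $\bar z=U-z$, rewrite each inequality as a sum of at most three literals that must be at most $b$. If some $b$ is negative, there is no $U$-solution, and we output any instance with $OPT=2$. So we may assume $0\le b\le3U$.

*Jobs.* For each occurrence $\tau$ of a literal, create three *families* $f_\tau,f_\tau^+,f_\tau^-$. The family $f_\tau^-$ has weight $2$ if $\tau$ is a positive literal, and $f_\tau^+$ has weight $2$ if $\tau$ is a negative literal. All other families have weight $1$.

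The families of inequality $t\in\{0,\dots,L-1\}$ receive distinct numbers from $9t,\dots,9t+8$. The family with number $e$ has

- *level* $\ell(e)=\lfloor e/(9J)\rfloor<K$,
- *position* $\pi(e)=e\bmod9J$, and
- *code* $\kappa(e)=\Gamma\pi(e)+4^{\pi(e)\bmod h}$.

With $\lambda_\ell=B^{-\ell}$, its *base size* is

$$P(e)=\lambda_{\ell(e)}\big(1+\eta\kappa(e)\big).$$

Note that $\eta\kappa(e)<9\Gamma/B^2<1/(30B)$. The family has $U$ *light* jobs of size $P(e)$ and $U$ *heavy* jobs. A heavy job is larger by a *surplus*, which is $\theta\lambda_{\ell(e)}$ times the weight of $e$.

*Bins.* The bins come in groups of $U$. Each group has a set $E$ of at most three *prescribed* families. Let $\lambda$ be the largest $\lambda_{\ell(e)}$ with $e\in E$. The capacity of a bin is $\sum_{e\in E}P(e)$ plus an *allowance*. There are three kinds of groups.

- The *switch* of an occurrence $\tau$ has $E=\{f_\tau,f_\tau^+,f_\tau^-\}$ and allowance $2\theta\lambda$.
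- The *test* of an inequality has as $E$ the families $f_\tau$ of its literals. Deal $b$ tokens cyclically to its bins. The allowance of a bin is $\theta\lambda$ times its number of tokens.
- Order the occurrences of each variable cyclically. For each occurrence $\tau$ with successor $\tau'$, the *link* has $E=\{f_\tau^+,f_{\tau'}^-\}$. Its allowance is the larger of the two surpluses.

Every family is prescribed for exactly $2U$ bins. The numbers of the families in one group differ by at most $d<9J$. Thus a group meets at most two levels. If it meets two, they are consecutive, and the family on the level with the larger index has position less than $d$. Every allowance is at most $3\theta\lambda$, and every capacity is at most $4\lambda$.

*A $U$-solution gives a packing.* Every bin gets one job from each prescribed family. Let $f_\tau^+$ carry the value of the variable $z$, let $f_\tau^-$ carry $U-z$, and let $f_\tau$ carry the value of the literal. For each family, as many heavy jobs as the value it carries go to its test or link. The other heavy jobs stay in the switch.

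In a switch, the heavy jobs of the family of weight $2$ occupy some of the bins. The heavy jobs of the two other families occupy exactly the remaining bins. In a link, the $z+(U-z)$ heavy jobs go to different bins. In a test, deal the at most $b$ heavy jobs cyclically, family by family, in the same way as the tokens. No allowance is exceeded, so $OPT\le1$.

*Every bin gets its prescribed families.* Now suppose that a schedule of length at most $1+\epsilon$ exists. For a given bin, let $E_\ell$ be its prescribed families of level $\ell$. Let $F_\ell$ be the multiset of families of the level-$\ell$ jobs that it actually contains. We prove by induction on $\ell$ that $F_\ell=E_\ell$ in every bin.

The capacity of a bin is exceeded by at most $4\epsilon\lambda\le\theta\lambda$. After canceling the levels with index less than $\ell$, we obtain

$$\sum_{j\ge\ell}\ \sum_{e\in F_j}P(e)\ \le\ \sum_{j\ge\ell}\ \sum_{e\in E_j}P(e)+4\theta\lambda.\tag{5.2}$$

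The terms with codes on the right add up to at most $\lambda_{\ell+1}/10$. Since $J\ge B^K$, also $4\theta\lambda\le\lambda_{\ell+1}/10$. The levels $j\ge\ell+2$ contribute at most a further $3\lambda_{\ell+2}$. Therefore

$$B|F_\ell|+|F_{\ell+1}|<B|E_\ell|+|E_{\ell+1}|+1.$$

As $|E_{\ell+1}|\le3$, we get $|F_\ell|\le|E_\ell|$ in every bin. Both sides have the same sum over all bins, so equality holds everywhere. The same argument then gives $|F_{\ell+1}|=|E_{\ell+1}|$ everywhere.

Consider a bin with $E_\ell\ne\emptyset$. It has $\lambda\le B\lambda_\ell$ and no prescribed family on a level beyond $\ell+1$. Its prescribed families of level $\ell+1$ have codes below $\Gamma d$. Cancel the leading terms in (5.2) and divide by $\eta\lambda_\ell$. This gives

$$\sum_{e\in F_\ell}\kappa(e)\le\sum_{e\in E_\ell}\kappa(e)+\frac{2\Gamma d+4}B<\sum_{e\in E_\ell}\kappa(e)+1.$$

By integrality and another summation over all bins, the two code sums are equal in every bin. Each has at most three terms, so no carries occur among the powers of $4$. Hence $F_\ell$ and $E_\ell$ have the same sum of positions and the same multiset of positions modulo $h$.

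Suppose that $F_\ell\ne E_\ell$ in some bins. Over these bins, the multiset union of the $F_\ell$ equals that of the $E_\ell$. Let $\pi_0$ be the smallest position in this union, and choose one of these bins whose $E_\ell$ contains it. The positions in $E_\ell$ lie in $[\pi_0,\pi_0+d]$. The positions in $F_\ell$ are at least $\pi_0$ and have the same number and sum, so they lie in $[\pi_0,\pi_0+2d]$. In this interval a position is determined by its residue modulo $h$. Thus $F_\ell=E_\ell$, a contradiction. This completes the induction.

*A packing gives a $U$-solution.* In every bin, the total surplus exceeds the allowance by at most $4\epsilon\lambda<\theta\lambda/B$. Both quantities are multiples of $\theta\lambda/B$, so no allowance is exceeded.

Let $v(e)$ be the number of heavy jobs of family $e$ outside its switch. In a switch, a heavy job of weight $2$ shares its bin with no other heavy job. Hence $v(e)+v(e')\ge U$ whenever $e$ has weight $2$ and $e'$ is another family of the same switch. In particular, $v(f_\tau^+)+v(f_\tau^-)\ge U$. A bin of a link holds at most one heavy job. For consecutive occurrences $\tau,\tau'$ we conclude that

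$$v(f_\tau^+)\le U-v(f_{\tau'}^-)\le v(f_{\tau'}^+).$$

Going around the cycle shows that all these inequalities are equalities. Assign the common value to the variable $z$. Then $v(f_\tau^+)=z$ and $v(f_\tau^-)=U-z$ for all its occurrences, and the switch forces $v(f_\tau)$ to be at least the value of the literal $\tau$. A test holds at most $b$ heavy jobs, so every inequality is satisfied. ∎

*Proof of Theorem 1.2.* First suppose that all numbers of the Subset Sum instance are below $2^{4N}$. Lemmas 5.2 and 5.3 produce a scheduling instance of size $2^{O(N/\log^*N)}$ and a number $\epsilon$ with

$$1/\epsilon\ge\sqrt N,\qquad1/\epsilon\,\log(1/\epsilon)\le C_0^{\log^*N}N,$$

where $C_0$ is an absolute constant. A $(1+\epsilon)$-approximate schedule has length at most $1+\epsilon$ exactly when the Subset Sum instance is solvable. For large $N$ we have $\log^*(1/\epsilon)\ge\log^*N-1$. With $C=2C_0$, the exponent of the assumed scheme is therefore $O(N/2^{\log^*N})$. The total time is $2^{O(N/\log^*N)}$.

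Larger numbers are handled by standard hashing. If some number has more than $2^N$ bits, exhaustive search takes polynomial time. Otherwise choose a random prime $p\in[2^{3N},2^{3N+1}]$ and reduce all items modulo $p$. Solve the $N$ instances with targets $(t\bmod p)+jp$ for $0\le j<N$. A solution of the original instance yields a solution of one of these.

If the original instance has no solution, we err only when $p$ divides one of $2^N$ nonzero differences between a subset sum and $t$. Each difference has at most $2^N$ prime divisors in the interval, which contains $\Omega(2^{3N}/N)$ primes. The error probability is thus $O(N2^{-N})$. ∎
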